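# Nonparametric Inverse Multiobjective Optimization: Identifiability, Stability, and Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether an expert's objectives can be learned from Pareto optimal decisions when the weights are hidden and no parametric form is assumed. Convexity alone does not suffice, but sparse interactions do. Suppose that the $p$ objectives are sums of unknown smooth terms, that each variable meets at most $k\le p/3$ variables in these terms, and that there are at least $2k^3p^2$ variables. For almost every such problem, an arbitrarily small piece of the Pareto set determines the hidden weights up to one $p\times p$ matrix. If the interaction graph is connected, it also determines the objectives on a full-dimensional set, up to the same matrix and additive constants. The recovery is locally Lipschitz stable. From $N$ decisions with errors of size $\sigma$, empirical risk minimization attains local error $O(\sigma+N^{-r/(2q+2)})$, where each term has at most $q$ arguments and $r+1$ bounded derivatives. The exponent is independent of the number of objectives.

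## 1. Introduction

People who share the same criteria but weigh them differently make different decisions. Dong & Zeng (2020) proposed to learn the criteria from such decisions by fitting a Pareto set to them, and called this the inverse multiobjective optimization problem (IMOP). They proved that the fitted model asymptotically predicts as well as any model in a given parametric family.

This leaves open whether the fitted objectives are the expert's. It also requires the learner to know them up to finitely many parameters. We therefore study the question

*do unlabeled decisions determine the objectives when their functional form is unknown?*

Two obstacles are apparent. The data fill a manifold of dimension $p-1$, while the unknown functions live on $\mathbb R^n$. In addition, a nonlinear relabeling of the hidden weights might be absorbed by a change of objectives. For unrestricted convex objectives this does happen (Proposition 3.3). We show that both obstacles disappear when the learner knows which variables interact and the interactions are sparse.

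*Table 1.* Guarantees for inverse multiobjective optimization.

| Paper | Objectives | Weights | Result |
|---|---|---|---|
| Chan & Lee (2018) | known | hidden | weights are imputed |
| Gebken & Peitz (2021) | finite basis | observed | stationarity is fitted |
| Dong & Zeng (2020) | parametric | hidden | risk consistency |
| this paper | nonparametric, sparse | hidden | stable recovery of objectives and weights |

**Related works** The closest work is Dong & Zeng (2018), which defines identifiability for parametric IMOP, relates it to consistent estimation, and gives a procedure for checking it. Chiappori & Ekeland (2009) identify the preferences within an efficient group from exclusion restrictions, but they observe demand as a function of prices. We observe no signal. Lyu & Fu (2021) identify simplex-valued latent variables under coordinatewise distortions. Zheng et al. (2022) use sparsity of the Jacobian of a mixing map. In our setting that Jacobian is dense.

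For objectives with no interactions at all, identification of the weights reduces to a classical rigidity theorem for webs of hyperplanes (Kasner, 1903; Goldberg & Lychagin, 2008; Pirio, 2009). We use its linear algebra in Lemma A.1. Our stability argument adapts the proof of Korn's inequality through negative Sobolev norms (Duvaut & Lions, 1976).

**Our contributions** We prove that hidden weights and sparse objectives are identifiable within an infinite-dimensional class (Theorem 3.2). We then show that the IMOP risk controls the squared error of both (Theorem 3.4). Finally, we obtain a rate whose exponent depends on the order of the interactions instead of $p$ or $n$ (Theorem 3.5). All proofs are in the supplementary material below.

## 2. Problem Setting

### 2.1. Multiobjective Decision Making Problem

Let $\mathcal X\subseteq\mathbb R^n$ be an open box, and let $\mathcal C$ be a known family of subsets covering $[n]$. A map $f:\mathcal X\to\mathbb R^p$ *has pattern $\mathcal C$* if
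$$f(x)=\sum_{C\in\mathcal C}f_C(x_C)$$
with three times continuously differentiable terms $f_C$.

Let $\Gamma_j$ be the union of the sets in $\mathcal C$ that contain $j$. Then $\partial_jf$ depends only on $x_{\Gamma_j}$. The *interaction graph* joins $j$ to the other elements of $\Gamma_j$. Put
$$k=\max_j|\Gamma_j|,\qquad q=\max_{C\in\mathcal C}|C|,\qquad d=p-1 .$$
For example, a plan whose stage costs depend on two consecutive periods has $q=2$ and $k=3$.

Let $W$ be the simplex of weights, $W^+$ its relative interior, and $E=\{\tau\in\mathbb R^p:\mathbf 1^T\tau=0\}$. Write $[z]=z/\mathbf 1^Tz$.

Let $\mathcal F$ be the set of maps with pattern $\mathcal C$ and strongly convex components for which
$$x(w)=\arg\min_{x\in\mathcal X}w^Tf(x)$$
exists for every $w\in W$. The Pareto set is $X_P(f)=x(W)$. By the implicit function theorem, $x(\cdot)$ is $C^2$ up to the boundary of $W$. The decision map of a competing model $\tilde f$ is written $\tilde x$.

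**Definition 2.1.** Let $\mathcal Q$ consist of the combinations, with coefficients in $\mathbb R^p$, of the monomials $x_t$ and $x_sx_t$ with $s\in\Gamma_t$. A property holds for *almost every* $f\in\mathcal F$ if, for each $f^0\in\mathcal F$, it holds for $f^0+\varphi$ for Lebesgue almost every $\varphi$ in the open set $\{\varphi\in\mathcal Q:f^0+\varphi\in\mathcal F\}$.

This is a form of prevalence (Hunt et al., 1992). Every problem acquires the property after an arbitrarily small random quadratic perturbation.

### 2.2. Inverse Multiobjective Optimization

The learner sees points $y_i$ near $x(w_i)$, $i\in[N]$, and does not see the $w_i$. Following Dong & Zeng (2020), the empirical risk of $\tilde f$ is
$$M^N(\tilde f)=\frac1N\sum_{i\in[N]}\operatorname{dist}\big(y_i,X_P(\tilde f)\big)^2 .$$
Put $\delta_{\tilde f}(w)=\operatorname{dist}(x(w),X_P(\tilde f))$. The weight that $\tilde f$ assigns to the decision $x(w)$ is denoted $\Phi_{\tilde f}(w)$. It is any measurable choice of $u\in W$ with $|x(w)-\tilde x(u)|=\delta_{\tilde f}(w)$.

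## 3. Identifiability, stability and rate of convergence

### 3.1. Identifiability

The following assumption is in force except in Propositions 3.3 and 4.1.

**Assumption 3.1.** $p\ge3k$ and $n\ge2k^3p^2$.

Definition 4.1 below specifies a class of *generic* $f$. Each generic $f$ has an open dense set of *regular* weights in $W^+$.

**Proposition 3.1.** Almost every $f\in\mathcal F$ is generic.

**Theorem 3.2 (Identifiability).** Let $f$ be generic, and let $U\subseteq W^+$ be nonempty, open and connected. Let $\tilde f\in\mathcal F$ be any model with $x(U)\subseteq X_P(\tilde f)$. Then there is an invertible $p\times p$ matrix $G$ with the following properties.

**(i)** For $w\in U$, we have $Gw>0$, and $[Gw]$ is the only weight at which $\tilde f$ produces $x(w)$.

**(ii)** If the interaction graph is connected, $G$ can be scaled so that $G^TD\tilde f=Df$ on
$$\Omega=\{y\in\mathcal X:\ y_{\Gamma_j}\in x_{\Gamma_j}(U)\text{ for all }j\}.$$
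This set is a neighborhood in $\mathbb R^n$ of $x(w)$ for every regular $w\in U$.

**(iii)** If in addition $X_P(\tilde f)=X_P(f)$, then $G$ is a permutation matrix times a positive diagonal matrix.

The competitor $\tilde f$ need not be generic or close to $f$. In (iii), only the order, units and origins of the objectives remain undetermined.

**Remark 3.1.** The matrix $G$ cannot be removed from (i) and (ii). Mixing the objectives by a nonnegative matrix close enough to the identity keeps any given compact part of $x(W^+)$ Pareto optimal.

The linear relation between $p$ and $k$ is needed in (i), up to its constant.

**Proposition 3.3.** Let $\mathcal C$ be a partition and let $f\in\mathcal F$ be $C^\infty$. Suppose that every block map $x_C(\cdot)$ is an immersion at $w_0\in W^+$. For every smooth local diffeomorphism $\Psi$ of $W^+$ fixing $w_0$, there are $\tilde f\in\mathcal F$ and $\epsilon>0$ such that, near $w_0$,
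$$x(w)=\tilde x\big(w_0+(\Psi(w)-w_0)/\epsilon\big).$$

The hypothesis is stable under perturbation. It holds for blocks of size $p-1$ with terms $|x_C-z_i|^2$, where $z_1,\dots,z_p$ are affinely independent. Hence (i) can fail for $k=p-1$, however large $n$ is. Taking $\mathcal C=\{[n]\}$ shows that convexity alone does not identify the weights.

### 3.2. Stability

**Assumption 3.2.** The box $\mathcal X$ is bounded and the interaction graph is connected. Fix an integer $r\ge4$, constants $\mu,L>0$ and a compact set $\mathcal X_0\subset\mathcal X$. The class $\Theta\subset\mathcal F$ consists of the models with $\mu$-strongly convex components, Pareto set in $\mathcal X_0$, and terms of $C^{r+1}$ norm at most $L$. The true $f$ is generic and belongs to $\Theta$.

**Theorem 3.4 (Stability).** Under Assumption 3.2, let $B$ be an open ball with center $w_0$ whose closure consists of regular weights. There are a cube $V\subset\mathbb R^n$ centered at $x(w_0)$ and a constant $\Lambda$ with the following property. For every $\tilde f\in\Theta$ with $\|\delta_{\tilde f}\|_{L^2(B)}\le1/\Lambda$, some invertible $G$ and some $c\in\mathbb R^p$ satisfy
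$$\big\|[G^{-1}\Phi_{\tilde f}]-\mathrm{id}\big\|_{L^2(B)}+\big\|G^T\tilde f-f-c\big\|_{L^2(V)}\le\Lambda\,\|\delta_{\tilde f}\|_{L^2(B)} .\tag{1}$$
Moreover, $\|G\|,\|G^{-1}\|\le\Lambda$, and $Gw>0$ on the concentric ball of half the radius.

Identifiability rests on second derivatives of the decision map, yet (1) loses no derivative. The key step is an inequality of Korn type, Lemma B.2.

### 3.3. Rate of convergence

**Theorem 3.5.** In the setting of Theorem 3.4, let $w_1,\dots,w_N$ be i.i.d. Suppose that their law dominates a positive multiple of Lebesgue measure on a neighborhood of $\bar B$. Fix $\sigma\ge0$, and let the $y_i$ be arbitrary points with $\frac1N\sum_i|y_i-x(w_i)|^2\le\sigma^2$. Put
$$\varepsilon=\sigma+N^{-r/(2q+2)} .$$
There is a constant $\Lambda'$, independent of $N$ and $\sigma$, for which the following holds when $\varepsilon\le1/\Lambda'$. With probability at least $1-\Lambda'\exp(-N^{q/(2q+2)})$, every $\hat f\in\Theta$ with $M^N(\hat f)\le\sigma^2$ admits $G$ and $c$ for which the left side of (1) is at most $\Lambda'\varepsilon$.

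Since $M^N(f)\le\sigma^2$, every empirical risk minimizer qualifies. So does every model whose sampled-weight risk, in the sense of Dong & Zeng (2020), is at most $\sigma^2$. The constant $\Lambda'$ depends on the instance, including $n$ and $p$.

## 4. Connections between IMOP, web geometry, and manifold learning

### 4.1. Connection between IMOP and web geometry

Fix $f\in\mathcal F$ and a weight $w$. Evaluating derivatives of $f$ at $x(w)$, put
$$a_t=\partial_tf,\qquad b_{st}=\partial_s\partial_tf,\qquad H_{st}=w^Tb_{st}.$$
For $\tau\in E$, put
$$\nu_t(\tau)=a_t^T\tau,\quad \ell_{st}(\tau)=b_{st}^T\tau,\quad \xi_t(\tau)=Dx_t(w)\tau,\quad \eta_t(\tau)=D^2x_t(w)(\tau,\tau).$$
Differentiating $w^T\partial_tf(x(w))=0$ once and twice gives
$$\nu_t+\sum_{s\in\Gamma_t}H_{ts}\xi_s=0,\tag{2}$$
$$\sum_{s\in\Gamma_t}H_{ts}\eta_s=-2\sum_{s\in\Gamma_t}\ell_{ts}\xi_s-\sum_{s,s'\in\Gamma_t}(w^T\partial_t\partial_s\partial_{s'}f)\,\xi_s\xi_{s'} .\tag{3}$$

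Write $\xi^j=(\xi_s)_{s\in\Gamma_j}$ and $\eta^j=(\eta_s)_{s\in\Gamma_j}$. Define
$$T_j=\ker\xi^j,\qquad I_j=\{t:\Gamma_t\subseteq\Gamma_j\},\qquad Y_j=\Big\{z\in\mathbb R^{\Gamma_j}:\sum_sH_{ts}z_s=0\text{ for all }t\in I_j\Big\}.$$
We have $j\in I_j$, and $H$ is positive definite. Hence $Y_j$ has dimension $c_j=|\Gamma_j|-|I_j|\le k-1$, a number that depends only on the pattern. The right side of (3) vanishes on $T_j$ when $t\in I_j$, so
$$\eta^j(T_j)\subseteq Y_j .\tag{4}$$

Geometrically, each level set of $x_{\Gamma_j}(\cdot)$ lies in a hyperplane of the simplex. The decisions reveal these level sets, and a competing model must also place them in hyperplanes. With interactions, the level sets are in general curved, and the competitor can choose among many hyperplanes tangent to them.

Call a homogeneous quadratic map $S:E\to E$ *radial* if $S(\tau)=\lambda(\tau)\tau$ for a linear form $\lambda$. Below, $S$ always denotes a homogeneous quadratic map.

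**Definition 4.1.** A weight $w\in W^+$ is *regular* if (R1)–(R3) hold, and *rigid* if (R4) holds.

- **(R1)** For all $j$, the map $\xi^j$ is onto and $\eta^j(T_j)$ spans $Y_j$.
- **(R2)** Any $p-1$ of the vectors $a_t$ and $b_{st}$ (unordered pairs with $s\in\Gamma_t$) are linearly independent.
- **(R3)** If, for every $j$, the form $\nu_j\circ S$ agrees on $T_j$ with a linear combination of the components of $\eta^j$, then $S$ is radial.
- **(R4)** If, for every $j$, the span of $(\eta^j-\xi^j\circ S)(T_j)$ has dimension at most $c_j$, then $S$ is radial.

We call $f$ *generic* if $Df(x(w))$ has rank $d$ for all $w\in W$ and the weights that are both regular and rigid are dense in $W^+$.

Restriction to $E$ identifies $w^\perp$ with $E^*$. By (2), the rank condition therefore says that $Dx(w)$ is injective.

View quadratic maps as linear maps on $\operatorname{Sym}^2E$, and put
$$\mathcal A_j=\{A\in\operatorname{Sym}^2T_j:\eta^j(A)=0\}.$$
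By duality, (R3) says that the functionals
$$S\mapsto\nu_j(S(A)),\qquad j\in[n],\ A\in\mathcal A_j,\tag{5}$$
have exactly the radial maps as their common kernel. Conditions (R1) and (R2) are open. Under (R1) the $\mathcal A_j$ form vector bundles, and (R3) is a condition of maximal rank. Thus the regular weights form an open set.

Without interactions, the level sets are hyperplanes and classical web geometry gives a direct criterion.

**Proposition 4.1.** Let $k=1$ and $p\ge3$. Suppose that at each $w\in U$ there are $p+1$ vectors $a_j$, any $p-1$ of which are independent. Then Theorem 3.2(i) holds without genericity.

### 4.2. Connection between IMOP and manifold learning

Dong & Zeng (2020) interpret IMOP as learning a manifold of dimension $p-1$. For general $C^r$ manifolds, the noiseless minimax rate in Hausdorff distance is $N^{-r/(p-1)}$ up to logarithms (Aamari & Levrard, 2019).

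The proof of Theorem 3.5 gives local root-mean-square distance $O(N^{-r/(2q+2)})$ when $\sigma=0$. Connectedness forces $k\ge q+1$, so $2q+2<p-1$ throughout our regime. Modeling the manifold as a sparse Pareto set thus yields a larger exponent. It also recovers the latent coordinates up to a projective map, whereas a bare manifold determines them only up to a diffeomorphism.

## 5. Conclusion

A sparse interaction pattern can replace both a parametric model and observed weights in inverse multiobjective optimization. Our results require a known pattern and decisions at which no constraint is active, and the error bounds are local. We do not claim that the bound on $n$ or the exponent in Theorem 3.5 is optimal. Computing the nonparametric estimator efficiently remains open.

## References

Aamari, E. and Levrard, C. Nonasymptotic rates for manifold, tangent space and curvature estimation. *Annals of Statistics*, 2019.

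Amrouche, C. and Girault, V. Decomposition of vector spaces and application to the Stokes problem in arbitrary dimension. *Czechoslovak Mathematical Journal*, 1994.

Chan, T. C. Y. and Lee, T. Trade-off preservation in inverse multi-objective convex optimization. *European Journal of Operational Research*, 2018.

Chiappori, P.-A. and Ekeland, I. The microeconomics of efficient group behavior: identification. *Econometrica*, 2009.

Dong, C. and Zeng, B. Inferring parameters through inverse multiobjective optimization. arXiv:1808.00935, 2018.

Dong, C. and Zeng, B. Expert learning through generalized inverse multiobjective optimization: models, insights, and algorithms. In *ICML*, 2020.

Duvaut, G. and Lions, J.-L. *Inequalities in Mechanics and Physics*. Springer, 1976.

Gebken, B. and Peitz, S. Inverse multiobjective optimization: inferring decision criteria from data. *Journal of Global Optimization*, 2021.

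Goldberg, V. V. and Lychagin, V. V. Geodesic webs of hypersurfaces. arXiv:0812.2126, 2008.

Hamada, N., Hayano, K., Ichiki, S., Kabata, Y., and Teramoto, H. Topology of Pareto sets of strongly convex problems. arXiv:1904.03615, 2019.

Hunt, B. R., Sauer, T., and Yorke, J. A. Prevalence: a translation-invariant "almost every" on infinite-dimensional spaces. *Bulletin of the AMS*, 1992.

Kasner, E. The characterization of collineations. *Bulletin of the AMS*, 1903.

Kolmogorov, A. N. and Tikhomirov, V. M. ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Matematicheskikh Nauk*, 1959.

Lyu, Q. and Fu, X. Identifiability-guaranteed simplex-structured post-nonlinear mixture learning via autoencoder. arXiv:2106.09070, 2021.

Pirio, L. Sur la linéarisation des tissus. *L'Enseignement Mathématique*, 2009.

Shiffman, B. Synthetic projective geometry and Poincaré's theorem on automorphisms of the ball. *L'Enseignement Mathématique*, 1995.

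Zheng, Y., Ng, I., and Zhang, K. On the identifiability of nonlinear ICA: sparsity and beyond. In *NeurIPS*, 2022.

# Supplementary Material

## A. Genericity

**Lemma A.1 (classical).** Let $d\ge2$, and let $\alpha_1,\dots,\alpha_{d+2}$ be linear forms on $E$, any $d$ of which are independent. If $\alpha_i\circ S$ vanishes on $\ker\alpha_i$ for every $i$, then $S$ is radial.

*Proof.* After rescaling the forms, choose coordinates with $\alpha_i=\tau_i$ for $i\le d$, $\alpha_{d+1}=\sum\tau_i$ and $\alpha_{d+2}=\sum\gamma_i\tau_i$. The $\gamma_i$ are distinct and nonzero.

The first $d+1$ conditions give linear forms $\lambda_i,\lambda$ with $S_i=\tau_i\lambda_i$ and $\sum\tau_i\lambda_i=\lambda\sum\tau_i$. Subtracting $\lambda(\tau)\tau$ from $S$, we may assume $\lambda=0$. Then $\lambda_i=\sum_jm_{ij}\tau_j$ with $(m_{ij})$ antisymmetric. Now
$$\alpha_{d+2}\circ S=\sum_{i<j}(\gamma_i-\gamma_j)m_{ij}\tau_i\tau_j$$
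is divisible by $\alpha_{d+2}$ and has no square terms. Since all $\gamma_i\ne0$, it vanishes, and so all $m_{ij}=0$. ∎

**Proof of Proposition 3.1.** Fix $f^0$ and write $f=f^0+\varphi$.

*Step 1: the rank condition.* This step is close to an argument of Hamada et al. (2019). Adding a linear map $Px$ with $w^TP=0$ leaves $x(w)$ unchanged and moves $(\nu_t)\in(E^*)^n$ arbitrarily. So $(\varphi,w)\mapsto(\nu_t)$ is a submersion when $w$ ranges over the relative interior of any face of $W$.

The tuples of rank below $d$ form finitely many manifolds of codimension at least $n-d+1>d$. Their preimages have dimension below $\dim\mathcal Q$, and therefore project to null sets in $\mathcal Q$.

*Step 2: free parameters.* By taking a countable dense set of weights, it remains to show that a fixed $w\in W^+$ is regular and rigid for almost every $\varphi$.

The point $x=x(w)$, the vectors $a_t\in w^\perp$ and the vectors $b_{st}$ determine $\varphi$ through
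$$\partial_t\varphi(x)=a_t-\partial_tf^0(x),\qquad \partial_s\partial_t\varphi=b_{st}-\partial_s\partial_tf^0(x).$$
This is a $C^1$ map between spaces of equal dimension, so it sends null sets to null sets. By (2), we may use $(H,\xi,\ell)$ as coordinates in place of $(a,b)$. Here $H$ ranges over the positive definite matrices supported on the pairs $s\in\Gamma_t$.

It therefore suffices to fix $x$ and treat almost every $(H,\xi,\ell)$. The third derivatives in (3) are then fixed, and $\eta$ is affine in $\ell$. Condition (R2) and surjectivity of all $\xi^j$ hold almost everywhere.

A graph ball of radius three has at most $k^3$ vertices. We can thus choose greedily a set $J$ of $2p^2$ vertices at pairwise distance at least four. Put $m=d-k$. For $j\in J$ and $\alpha\in[m]$, let $\tau_{j\alpha}$ be the orthogonal projection onto $T_j$ of an auxiliary vector $u_{j\alpha}\in E$.

The next two steps assert maximal rank of matrices whose entries are rational in $(H,\xi,u)$. Each assertion holds almost everywhere once it holds at one point.

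*Step 3: if $\nu_j\circ S$ vanishes on $T_j$ for $3(p+1)$ indices $j\in J$, then $S$ is radial.*

Radial maps always satisfy these equations. Fix the set of indices and split it into $d+2$ triples. Take $H=I$ and forms $\alpha_i$ as in Lemma A.1. The sets $\Gamma_j$, $j\in J$, are disjoint, so the $\xi^j$ can be chosen separately.

For $j$ in the $i$th triple, put $\xi_j=\alpha_i$. Choose a basis of $\ker\alpha_i$, and let the other components of $\xi^j$ extend distinct coordinate functionals of that basis. Since $d-1\ge3(k-1)$, the three members of the triple can use disjoint sets of coordinates.

Any two basis vectors then lie together in one of the three spaces $T_j$. Hence $\alpha_i\circ S$ vanishes on $\ker\alpha_i$, and Lemma A.1 applies.

*Step 4: the affine map $\ell\mapsto(M_j)_{j\in J}$, where $M_j=(\eta^j(\tau_{j\alpha}))_{\alpha\in[m]}$, is onto $\prod_{j\in J}Y_j^m$.*

Its image lies in this product by (4). Take $H=I$, so that $Y_j$ consists of the vectors supported on $\Gamma_j\setminus I_j$. For each $s\in\Gamma_j\setminus I_j$, pick $s'\in\Gamma_s\setminus\Gamma_j$. By the spacing of $J$, the index $s'$ belongs to no $\Gamma_{j'}$ with $j'\in J$.

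Among the rows of all the $M_j$, the form $\ell_{ss'}$ therefore affects only row $s$. It does so through the term $-2\ell_{ss'}(\tau_{j\alpha})\xi_{s'}(\tau_{j\alpha})$. Choose $\tau_{j1},\dots,\tau_{jm}$ independent, and choose each $\xi_{s'}$ nonzero on all these vectors. The rows can then be prescribed separately and arbitrarily.

The same argument applies with $J$ replaced by any singleton. Since $m\ge c_j$, it shows that (R1) holds almost everywhere.

*Step 5: a dimension count.* Fix $(H,\xi,u)$ satisfying Steps 3 and 4. Call $j\in J$ *exceptional for $S$* if some $h\in\mathbb R^{\Gamma_j}\setminus Y_j^\perp$ satisfies one of the following identities on $T_j$:
$$h^T\eta^j=h^T\xi^j\circ S\qquad\text{or}\qquad h^T\eta^j=\nu_j\circ S .$$
In the first, $h$ matters only up to scale. In the second, only its restriction to $Y_j$ matters. Either way it contributes at most $k-1$ parameters.

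For fixed $S$ and $h$, evaluation at the $\tau_{j\alpha}$ imposes $m$ independent affine equations on $M_j$. The maps $S$ form a space of dimension $d^2p/2$. Consequently, if some $S$ has $e$ exceptional indices, then $(M_j)$ lies in a fixed semialgebraic subset of $\prod Y_j^m$ of codimension at least
$$e(m-k+1)-d^2p/2=e(p-2k)-d^2p/2 .$$
Since $p-2k\ge p/3$, this is positive for $e>3d^2/2$. By Step 4, for almost every $\ell$, every $S$ has at least
$$2p^2-3d^2/2\ge3(p+1)$$
nonexceptional indices. Let $j$ be one of them.

If $S$ satisfies the hypothesis of (R3), the coefficient vector $h$ of the combination lies in $Y_j^\perp$. By (4), $\nu_j\circ S=0$ on $T_j$.

If $S$ satisfies the hypothesis of (R4), every $h$ orthogonal to the span in (R4) lies in $Y_j^\perp$. That span therefore contains $Y_j$, and equals it by dimension. By (4), $\xi^j(S(\tau))\in Y_j$ for $\tau\in T_j$. Since $j\in I_j$, equation (2) again gives $\nu_j\circ S=0$ on $T_j$.

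In both cases Step 3 shows that $S$ is radial. ∎

## B. Two linear estimates

Let $H^{-m}$ be the dual of $H_0^m$. We use the Nečas inequality (see Amrouche & Girault, 1994). On a bounded connected Lipschitz domain, for each integer $m\ge0$ and each distribution $u$,
$$\inf_{c\in\mathbb R}\|u-c\|_{H^{-m}}\lesssim\|\nabla u\|_{H^{-m-1}} .\tag{6}$$
We write $O_{-m}(\epsilon)$ for a term whose $H^{-m}$ norm is $\lesssim\epsilon$. Multiplication by a fixed function that is $C^m$ up to the boundary preserves this bound.

**Lemma B.1.** Suppose that the graph is connected, $w_0$ is regular, and $B\subseteq W^+$ is a neighborhood of $w_0$. There is a cube $V$ centered at $x(w_0)$ such that, uniformly over all $g$ with pattern $\mathcal C$,
$$\min_{\rho\in\mathbb R,\ c\in\mathbb R^p}\|g-\rho f-c\|_{L^2(V)}\lesssim\epsilon:=\|w^TDg(x(w))\|_{L^2(B)} .$$

*Proof.* Regard $a_t$ and $b_{st}$ as functions on $V$. Take $V$ so small that (R2) holds on $\bar V$. Decompose
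$$\partial_jg=\sum_{t\in I_j}R_{jt}a_t+\beta_j,\qquad \beta_j\perp a_t\ \ (t\in I_j).$$
Every term depends only on the coordinates in $\Gamma_j$.

*Step 1: $\beta_j=O_0(\epsilon)$.* Suppose that $\beta\in\mathbb R^p$ is orthogonal to all weights near $w_0$ on the level set of $x_{\Gamma_j}$ through $w_0$. Then $\beta\perp T_j$, so $\beta^T\tau=h^T\xi^j(\tau)$ on $E$ for some $h$.

A curve in the level set with velocity $\tau$ and acceleration $\tau'$ at $w_0$ satisfies $\eta^j(\tau)+\xi^j(\tau')=0$ and $\beta^T\tau'=0$. Thus $h^T\eta^j=0$ on $T_j$, and (R1) gives $h\in Y_j^\perp$. By (2) and $\beta\perp w_0$, the vector $\beta$ is a combination of the $a_t$, $t\in I_j$.

Choose product coordinates $(y,u)$ on a neighborhood of $w_0$ in $B$, with $y=x_{\Gamma_j}(w)$. We have shown that, at $y=x_{\Gamma_j}(w_0)$, the matrix $\int ww^T\,du$ is positive definite on the orthogonal complement of these $a_t$. By continuity this holds uniformly for nearby $y$. Since $w^T\partial_jg(x(w))=w^T\beta_j(y)$, integration in $y$ proves the claim after shrinking $V$.

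*Step 2: mixed partial derivatives.* For adjacent $j$ and $s$, the identity $\partial_s\partial_jg=\partial_j\partial_sg$ gives
$$\sum_{t\in I_j}\big(R_{jt}b_{st}+(\partial_sR_{jt})a_t\big)-\sum_{t\in I_s}\big(R_{st}b_{jt}+(\partial_jR_{st})a_t\big)=O_{-1}(\epsilon).\tag{7}$$

First let $s\in I_j\setminus\{j\}$. Then $I_s\subseteq I_j$, and (7) involves at most $3k-1\le p-1$ distinct nonzero vectors. They are independent by (R2). The vector $b_{ss}$ occurs once, with coefficient $R_{js}$. Pairing with its $C^1$ dual vector gives $R_{js}=O_{-1}(\epsilon)$. This controls all off-diagonal coefficients.

For arbitrary adjacent $j,s$, pair (7) with a $C^1$ vector field that has product one with $b_{js}$ and zero with all $a_t$, $t\in I_j\cup I_s$. This gives $R_{jj}-R_{ss}=O_{-1}(\epsilon)$. By connectedness, with $R=R_{11}$,
$$Dg=R\,Df+O_{-1}(\epsilon).$$

Taking mixed derivatives again gives $(\partial_sR)a_j-(\partial_jR)a_s=O_{-2}(\epsilon)$. The vectors $a_j,a_s$ are independent and $C^2$, so $\nabla R=O_{-2}(\epsilon)$. By (6), $R=\rho+O_{-1}(\epsilon)$ for a constant $\rho$. Hence $D(g-\rho f)=O_{-1}(\epsilon)$, and (6) completes the proof. ∎

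Let $\mathcal P$ be the space of vector fields $w\mapsto Aw-(\mathbf 1^TAw)w$, with $A\in\mathbb R^{p\times p}$. Only scalar matrices give the zero field, so $\dim\mathcal P=p^2-1=d^2+2d$. In the coordinate $w-w_0\in E$, the space $\mathcal P$ therefore consists exactly of the sums of an affine map and a radial map.

**Lemma B.2.** Let $f$ be $C^5$, and let $B$ be a ball whose closure consists of regular weights. For $v\in L^2(B;E)$ and $g$ with pattern $\mathcal C$, put $e_j=\nu_j(v)+w^T\partial_jg(x(w))$. Then, uniformly in $v$ and $g$,
$$\operatorname{dist}_{L^2(B)}(v,\mathcal P)\lesssim\epsilon:=\sum_j\|e_j\|_{L^2(B)} .$$

*Proof.* The bundles $\mathcal A_j$ are $C^2$ on $\bar B$. For a $C^2$ section $A$ of $\mathcal A_j$, let $P=\sum A^{ab}\partial_a\partial_b$ in linear coordinates on $E$.

If $\psi$ is a $C^2$ function of $x_{\Gamma_j}(w)$, then $D\psi$ annihilates $T_j$. Also $P\psi=0$, by the chain rule and $\eta^j(A)=0$. Hence $P(\psi u)=\psi Pu$ for smooth $u$, and by density for $u\in L^2$. Since $Pw=0$, we obtain
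$$\nu_j(Pv)=Pe_j=O_{-2}(\epsilon).$$

Choose finitely many such sections spanning each $\mathcal A_j$. By (R3), the resulting functionals (5) have a $C^2$ left inverse modulo radial maps. Thus there are distributions $\lambda_b$ with
$$\partial_a\partial_bv^c=\delta^c_a\lambda_b+\delta^c_b\lambda_a+O_{-2}(\epsilon).$$
Apply $\partial_i$, subtract the same identity with $a$ and $i$ exchanged, and sum over $c=a$. The result is
$$d\,\partial_i\lambda_b-\partial_b\lambda_i=O_{-3}(\epsilon).$$
Since $d\ge2$, this gives $\nabla\lambda=O_{-3}(\epsilon)$. By (6), $\lambda$ is constant up to $O_{-2}(\epsilon)$. After subtracting the corresponding radial map from $v$, we have $\nabla^2v=O_{-2}(\epsilon)$. Two more applications of (6) show that $v$ is affine up to $O_0(\epsilon)$. ∎

## C. Identifiability

**Proof of Theorem 3.2.**

(i) Fix $w\in U$ and $0\ne\tau\in E$, and put $z=Dx(w)\tau\ne0$. Choose weights $u_t$ with $u_t^TD\tilde f(x(w+t\tau))=0$. Along a sequence $t\to0$ they converge to some $u\in W$, and
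$$0=u_t^TD\tilde f(x(w))z+t\,z^T\nabla^2(u^T\tilde f)(x(w))\,z+o(t).$$
Strong convexity forces $D\tilde f(x(w))z\ne0$. So $D\tilde f(x(w))$ has rank at least $d$. Its left kernel contains a weight, so the rank is exactly $d$ and that weight $\Phi(w)$ is unique.

The matrix is $C^2$ in $w$ and has constant rank, so $\Phi$ is $C^2$. From $x=\tilde x\circ\Phi$ we see that $D\Phi$ is invertible. In particular, $\Phi$ is open and takes values in $W^+$.

Put $S(\tau)=D\Phi^{-1}D^2\Phi(\tau,\tau)$. The chain rule gives
$$\xi^j=\tilde\xi^j\circ D\Phi,\qquad \eta^j-\xi^j\circ S=\tilde\eta^j\circ D\Phi .$$
By (4) applied to $\tilde f$, the map $S$ satisfies the hypothesis of (R4). So $S$ is radial at the rigid weights, and by continuity throughout $U$.

Along any segment, $\gamma(t)=\Phi(w+t\tau)$ therefore has $\gamma''$ parallel to $\gamma'\neq0$. Thus $\Phi$ maps segments into lines.

The local fundamental theorem of projective geometry states that a continuous injection from a connected open subset of $\mathbb{RP}^d$ into $\mathbb{RP}^d$, $d\ge2$, that preserves collinearity is projective (Shiffman, 1995). Apply it on small balls. Since $U$ is connected, $\Phi(w)=[Gw]$ for a single invertible $G$. Choose its sign so that $\mathbf 1^TGw>0$ on $U$.

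(ii) Put $g=G^T\tilde f$, so that $w^TDg(x(w))=0$ on $U$. By Lemma B.1, $g=\rho f+c$ on a cube around $x(w)$ for each regular $w\in U$. Comparing the Hessians of $w^Tg$ and $w^Tf$ gives $\rho>0$.

The function $\langle Dg,Df\rangle/\|Df\|^2$, with the Frobenius product and evaluated at $x(w)$, is $C^1$ on $U$. It is locally constant on a dense open set, hence constant. After scaling $G$, continuity gives $Dg=Df$ on $x(U)$.

The $j$th columns depend only on the coordinates in $\Gamma_j$, so equality extends to $\Omega$. At a regular weight every $x_{\Gamma_j}$ is a submersion, which proves the last assertion.

(iii) Take $U=W^+$. By continuity, $G$ maps the nonnegative orthant into itself and $G^TD\tilde f=Df$ on $x(W)$.

Given $u\in W$, write $\tilde x(u)=x(w)$ with $w\in W$. Then $G^{-1}u$ lies in the left kernel of $Df(x(w))$, which is $\mathbb Rw$. So $u$ is a positive multiple of $Gw$. Thus $G$ maps the orthant onto itself and permutes its extreme rays. ∎

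**Proof of Proposition 4.1.** Here $c_j=0$ and $\xi_j=-\nu_j/H_{jj}$. So $Dx$ is injective on $U$, and (4) and Lemma A.1 show that every weight in $U$ is rigid. The proof of (i) used nothing else. ∎

**Proof of Proposition 3.3.** We use the quadratic (Brier) scoring rule. Fix a block $C$ and put $\chi=x_C\circ\Psi^{-1}$ near $w_0$. Near $\chi(w_0)$, let $\pi$ be the nearest-point projection onto the image of $\chi$, and let $\omega=\chi^{-1}\circ\pi$. With $\mathbf e_i$ the vertices of $W$, define
$$h_i(y)=|\omega(y)-\mathbf e_i|^2+|y-\pi(y)|^2,\qquad i\in[p].$$
For $u\in W$, the function $u^Th$ equals $|\omega(y)-u|^2+|y-\pi(y)|^2$ plus a constant. For $u$ near $w_0$, it is stationary at $\chi(u)$ with positive definite Hessian.

Cut off the remainder of the second-order Taylor expansion of $h$ at $\chi(w_0)$ outside a sufficiently small ball. This extends the germ of $h$ to $\mathbb R^C$ with bounded Hessians and with $w_0^Th$ strongly convex. Put
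$$\tilde f_{C,i}=(1-\epsilon)w_0^Th+\epsilon h_i .$$
For small $\epsilon$, these functions are strongly convex, and $u^T\tilde f_C$ is minimized at $\chi(w_0+\epsilon(u-w_0))$ for every $u\in W$. Use the same $\epsilon$ for all blocks and sum. ∎

## D. Stability

Strong convexity gives, for any $\tilde f,f'\in\Theta$,
$$\sup_W|\tilde x-x'|\le\|D\tilde f-Df'\|_\infty/\mu .\tag{8}$$

**Proof of Theorem 3.4.** Take $V$ from Lemma B.1, small enough to lie in the set $\Omega$ associated with $U=B$. Suppose that the theorem fails for each $\Lambda=i\in\mathbb N$, with a model $f^{(i)}$ and an assignment $\Phi_i$. Then $\Delta_i=\|\delta_{f^{(i)}}\|_{L^2(B)}\to0$. We show that the conclusions hold along a subsequence with one constant, which is a contradiction.

*Step 1: the limit.* By Arzelà–Ascoli, a subsequence converges in $C^r$ to some $f^\infty\in\mathcal F$. Its decision maps converge uniformly by (8), so $x(B)\subseteq X_P(f^\infty)$.

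Theorem 3.2 gives $G$ with $G^TDf^\infty=Df$ on $V$ and on $x(\bar B)$. For $w\in\bar B$, the rank condition shows that $[Gw]$ is the only weight at which $f^\infty$ produces $x(w)$. Compactness of $\bar B$ and $W$ then gives $\Phi_i\to[G\,\cdot]$ uniformly on $B$.

*Step 2: choosing the matrix.* Consider the orthogonal projection of $[(I+A)\Psi]-\mathrm{id}$ onto $\mathcal P$ in $L^2(B)$. As a function of the trace-free matrix $A$ and of $\Psi\in L^\infty$, it is $C^1$ near $(0,\mathrm{id})$. Its derivative in $A$ there is an isomorphism onto $\mathcal P$.

Apply the implicit function theorem with $\Psi=[G^{-1}\Phi_i]$. We obtain matrices $G_i\to G$ such that
$$v_i=[G_i^{-1}\Phi_i]-\mathrm{id}\ \perp\ \mathcal P .$$
Put $g_i=G_i^Tf^{(i)}-f$. Then $Dg_i\to0$ uniformly on $V\cup x(B)$.

*Step 3: the weights.* The gradient of $\Phi_i(w)^Tf^{(i)}$ vanishes at a point at distance $\delta_{f^{(i)}}(w)$ from $x(w)$. The Hessians are uniformly bounded, and $G_i(w+v_i)$ is a bounded multiple of $\Phi_i(w)$. Therefore $(w+v_i)^TD(f+g_i)(x(w))$ has $L^2(B)$ norm $O(\Delta_i)$. Since $w^TDf(x(w))=0$, this reads
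$$\nu_j(v_i)+w^T\partial_jg_i(x(w))=-v_i^T\partial_jg_i(x(w))+O_0(\Delta_i).\tag{9}$$
Lemma B.2 gives $\|v_i\|\lesssim\Delta_i+o(1)\|v_i\|$ in $L^2(B)$. Hence $\|v_i\|\lesssim\Delta_i$ for large $i$.

*Step 4: the objectives.* By (9), $\|w^TDg_i(x(w))\|_{L^2(B)}\lesssim\Delta_i$. Lemma B.1 supplies $\rho_i$ and $c_i$ with
$$\|g_i-\rho_if-c_i\|_{L^2(V)}\lesssim\Delta_i .$$
Since $Dg_i\to0$ on $V$ and $f$ is not constant there, $\rho_i\to0$. The matrix $G_i/(1+\rho_i)$ now satisfies (1) with a fixed constant. It converges to $G$, and $Gw>0$ on $B$, so the remaining conclusions hold for large $i$. ∎

## E. Rate of convergence

**Proof of Theorem 3.5.** Write $\hat\delta=\delta_{\hat f}$. By the triangle inequality, $\frac1N\sum_i\hat\delta(w_i)^2\le4\sigma^2$. By Theorem 3.4, it suffices to prove $\|\hat\delta\|_{L^2(B)}\lesssim\varepsilon$.

Let $B^*$ be a slightly larger concentric ball on whose closure the regularity and density assumptions still hold. Put
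$$t_N=N^{q/(2q+2)},\qquad \kappa=\frac{q+2}{2r},\qquad \vartheta=\frac{2r}{2r+q+2}.$$

*Step 1: a truncated risk bound.* A bounded subset of $C^r$ on a $q$-dimensional box has uniform $\zeta$-nets of log-cardinality $O(\zeta^{-q/r})$ (Kolmogorov & Tikhomirov, 1959). Apply this to the gradients of the terms $f_C$. By (8), the family $\{\delta_{\tilde f}:\tilde f\in\Theta\}$ has a uniform net of radius $N^{-r/(2q+2)}$ and log-cardinality $O(t_N)$.

Fix a deterministic $M>0$. For a net element $\delta$, put $Z=\min(\delta,M)^2$. The Chernoff bound gives
$$\Pr\Big(\frac1N\sum_iZ(w_i)<\tfrac12\mathbb EZ\Big)\le\exp\Big(-\frac{N\,\mathbb EZ}{8M^2}\Big).$$
So, with probability at least $1-e^{-t_N}$, every net element satisfies $\mathbb EZ\le\frac2N\sum_iZ(w_i)+O(M^2t_N/N)$. Since $\sqrt{t_N/N}\le\varepsilon^\kappa$, on this event every admissible $\hat f$ satisfies
$$\|\min(\hat\delta,M)\|_{L^2(B^*)}\lesssim\varepsilon+M\varepsilon^{\kappa}.\tag{10}$$

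*Step 2: from mean square to uniform error.* Let $B'$ and $B''$ be concentric balls with $\overline{B'}\subset B''\subseteq B^*$. We claim that, when $\Delta=\|\hat\delta\|_{L^2(B'')}$ is small enough,
$$\sup_{B'}\hat\delta\lesssim\Delta^{\vartheta}.\tag{11}$$
By compactness it suffices to work near one point $w_1\in\overline{B'}$. Apply Theorem 3.4 on a ball in $B''$ centered at $w_1$. It gives a cube $V_1$ and a map $g=G^T\hat f-f-c$ with $\|g\|_{L^2(V_1)}\lesssim\Delta$ and $\|g\|_{C^{r+1}(V_1)}\lesssim1$.

Let $\Pi_j$ average over the $j$th coordinate of $V_1$. Then $g=\sum_{F\subseteq[n]}g^F$, where
$$g^F=\prod_{j\in F}(I-\Pi_j)\prod_{j\notin F}\Pi_j\,g .$$
Each $g^F$ depends only on $x_F$ and obeys the same two bounds up to a constant. The pattern forces $g^F=0$ for $|F|>q$.

A function $u$ of $q$ variables on a fixed cube satisfies, for small $h$,
$$\|Du\|_\infty\lesssim h^{-1-q/2}\|u\|_{L^2}+h^r\|u\|_{C^{r+1}} .$$
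This follows by comparing $u$ with its Taylor polynomial of degree $r$ on subcubes of side $h$. Optimizing in $h$ gives $\|Dg\|_{L^\infty(V_1)}\lesssim\Delta^\vartheta$.

For $w$ in a fixed neighborhood of $w_1$, we have $x(w)\in V_1$, $[Gw]\in W$ and $\mathbf 1^TGw\gtrsim1$. Strong convexity then gives
$$\hat\delta(w)\le|x(w)-\hat x([Gw])|\le\frac{|w^TDg(x(w))|}{\mu\,\mathbf 1^TGw}\lesssim\Delta^\vartheta ,$$
which proves (11).

*Step 3: iteration.* Taking $M=\operatorname{diam}\mathcal X$ in (10) gives $\|\hat\delta\|_{L^2(B^*)}\lesssim\varepsilon^{\min(1,\kappa)}$.

Suppose that $\|\hat\delta\|_{L^2(B'')}\lesssim\varepsilon^a$ for some $0<a<1$. By (11), $\hat\delta\le M$ on $B'$ for a deterministic $M=O(\varepsilon^{a\vartheta})$. Then (10) gives
$$\|\hat\delta\|_{L^2(B')}\lesssim\varepsilon^{\min(1,\ a\vartheta+\kappa)} .$$
Until the exponent reaches one, each such step increases it by at least
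$$\kappa-(1-\vartheta)=\frac{q+2}{2r}-\frac{q+2}{2r+q+2}>0 .$$
A fixed finite chain of concentric balls from $B^*$ down to $B$ therefore yields $\|\hat\delta\|_{L^2(B)}\lesssim\varepsilon$. Each step uses one event of the form (10), and a union bound completes the proof. ∎
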